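# EPISTEMIC EXCESS RATE FROM ONE IDENTITY: EXACTNESS, STABILITY, AND SEPARATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much rate–distortion theory is needed to find the cost of retaining measurement quality in a predictive representation? A recent manuscript computes this cost for a Gaussian model and shows that nearly optimal predictors retain almost none of the relevant information. Its derivation combines reverse water-filling, a constrained minimization, and a convexity analysis. We obtain the same theorems from one identity, which writes the rate of a feasible encoder as the claimed optimum plus four nonnegative terms. The converse, achievability, the predictive optimum, and stability are all read from these terms. The argument uses only the chain rule and nonnegativity of relative entropy, and it also identifies all optimal encoders. The manuscript's natural-KL theorem follows from the zero-weight case and Jensen's inequality, with the error term removed from its upper bound.

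## 1 INTRODUCTION

A representation can forecast well while forgetting how informative a future measurement will be. The manuscript *Epistemic Representation under Predictive Compression* (1) quantifies this through the *epistemic excess rate*: the extra rate needed when a constraint on measurement quality is added to a constraint on prediction.

Its central result is a Gaussian phase separation with an exact excess rate (Theorems 11 and 12 there). A companion result treats predictive KL loss (Theorem 17). We prove all three over their full parameter ranges, without using any result of (1).

The original proof solves three optimization problems. It finds the least rate for prediction, the least rate for both tasks, and the least rate compatible with a given amount of context information. We avoid all three by keeping the terms that a converse normally discards:

$$\boxed{\text{rate}=\text{claimed optimum}+\text{two constraint slacks}+\text{two relative entropies}.}$$

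The four extra terms are nonnegative, which proves the converse. Gaussian test channels make them vanish, which proves achievability. At the endpoint where the epistemic constraint is vacuous, the same identity gives the predictive optimum, and two of its terms bound the retained context information. At the endpoint where the context has zero predictive weight, it gives the converse for KL loss.

The results are due to (1), apart from two small refinements noted below, and our scalar lemma is classical. The contribution is the shorter derivation. Appendix A contains the entire proof of the central result, and Appendix B treats KL loss.

## 2 SETUP: GAUSSIAN OBSERVATION MODEL AND COMPRESSION

The history is $H=(U,V)$, where $U\sim\mathcal N(0,\sigma_U^2)$ and $V\sim\mathcal N(0,\sigma_V^2)$ are independent. The future consists of a noisy observation of $U$ and a measurement of an independent target $\Theta\sim\mathcal N(0,M)$. The measurement has noise variance $n(V)=\sigma_0^2e^{cV}$, with $c\ne0$. The predictive law is

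$$K_{u,v}=\mathcal N(u,\tau^2)\otimes\mathcal N(0,M+n(v)).$$

This law determines the Fisher information $1/n(v)$ of the measurement. Squared error in log-Fisher information equals $c^2(v-\hat v)^2$.

An *encoder* is any Markov kernel from $H$ to a standard Borel variable $Z$. Its rate is $I(H;Z)$, in nats. For each encoder, write

$$\hat U=\mathbb E[U\mid Z],\qquad \hat V=\mathbb E[V\mid Z],$$

$$x=\mathbb E(U-\hat U)^2,\qquad y=\mathbb E(V-\hat V)^2,\qquad r=I(V;Z\mid U).$$

Every encoder has $y\le\sigma_V^2$.

## 3 PREDICTIVE AND JOINT RATE FUNCTIONS

The weighted predictive loss is $(u-\hat u)^2+\lambda(v-\hat v)^2$. Conditional means minimize squared error, so the best predictive and epistemic distortions available from $Z$ are

$$D_P^*(Z)=x+\lambda y,\qquad D_E^*(Z)=c^2y.$$

Following (1), define

$$R_P(D)=\inf\{I(H;Z):D_P^*(Z)\le D\},$$

$$R_{P,E}(D,D_E)=\inf\{I(H;Z):D_P^*(Z)\le D,\ D_E^*(Z)\le D_E\},$$

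and $\Delta R_E=R_{P,E}-R_P$. The context information available near the predictive optimum is

$$J_E^+(D)=\lim_{\epsilon\downarrow0}\ \sup\{r:D_P^*(Z)\le D,\ I(H;Z)\le R_P(D)+\epsilon\}.$$

The context information required by an epistemic decoder that also sees $U$ is

$$R_{E|U}(D_E)=\inf\{r:c^2\,\mathbb E(V-\mathbb E[V\mid Z,U])^2\le D_E\}.$$

Throughout, $0<D_E<c^2\sigma_V^2$ and

$$r_E=\tfrac12\log\frac{c^2\sigma_V^2}{D_E}>0.$$

## 4 GAUSSIAN PHASE SEPARATION

### 4.1 A scalar identity

We start with the Gaussian case of the variational bound on mutual information (2), keeping its remainder.

**Lemma 1** (Scalar rate identity)**.** *Let $X\sim\mathcal N(0,\sigma^2)$ and $I(X;W)<\infty$. Let $g(W)$ be an estimate with $m=\mathbb E(X-g(W))^2<\infty$. For every $s>0$,*

$$I(X;W)=\tfrac12\log\frac{\sigma^2}{s}+\frac{s-m}{2s}+k,\qquad k=\mathbb E\,\mathrm D_{\mathrm{KL}}\big(P_{X|W}\,\|\,\mathcal N(g(W),s)\big)\ge0.$$

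The proof averages the log-ratio of two Gaussian densities (Appendix A.1).

**Definition 2** (Test channel)**.** For $0<s\le\sigma^2$, realize $X=W+N$ with independent $W\sim\mathcal N(0,\sigma^2-s)$ and $N\sim\mathcal N(0,s)$. The kernel $P_{W|X}$ is the *test channel at level $s$*.

For this channel $P_{X|W}=\mathcal N(W,s)$. Taking $g(W)=W$ gives $m=s$ and $k=0$, so its rate is $\frac12\log(\sigma^2/s)$.

### 4.2 The slack identity

For the rest of this section, assume

$$0<D<\sigma_U^2,\qquad 0\le\lambda<\frac{D}{2\sigma_V^2}.$$

These are the hypotheses of (1), with $\lambda=0$ also allowed. For $0<t\le\sigma_V^2$, put

$$a=D-\lambda t,\qquad \kappa(t)=1-\frac{\lambda t}{a},\qquad \rho(t)=\tfrac12\log\frac{\sigma_U^2}{a}+\tfrac12\log\frac{\sigma_V^2}{t}.$$

Since $0\le2\lambda t<D$, we have $0<a<\sigma_U^2$ and $0<\kappa(t)\le1$.

**Proposition 3** (Slack identity)**.** *For every encoder of finite rate and every $0<t\le\sigma_V^2$,*

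$$\boxed{I(H;Z)=\rho(t)+\frac{D-x-\lambda y}{2a}+\kappa(t)\,\frac{t-y}{2t}+k_U+k_V,}\tag{$\star$}$$

*where*

$$k_U=\mathbb E\,\mathrm D_{\mathrm{KL}}\big(P_{U|Z}\,\|\,\mathcal N(\hat U,a)\big),\qquad k_V=\mathbb E\,\mathrm D_{\mathrm{KL}}\big(P_{V|Z,U}\,\|\,\mathcal N(\hat V,t)\big).$$

This is the sum of two instances of Lemma 1 (Appendix A.2).

### 4.3 Exact excess rate, stability, and separation

**Theorem 4** (Gaussian separation and exact excess rate; Theorems 11 and 12 of (1))**.** *Put $t=D_E/c^2$ and*

$$\kappa_\lambda=\kappa(\sigma_V^2)=1-\frac{\lambda\sigma_V^2}{D-\lambda\sigma_V^2}>0.$$

*(i) Exact rates. We have $R_{P,E}(D,D_E)=\rho(t)$ and $R_P(D)=\rho(\sigma_V^2)$. Both are attained by independent Gaussian test channels. Hence*

$$\boxed{\Delta R_E(D,D_E)=\tfrac12\log\frac{\sigma_V^2(D-\lambda\sigma_V^2)}{t(D-\lambda t)}.}$$

*(ii) Stability. Every encoder with $D_P^*(Z)\le D$ satisfies*

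$$I(H;Z)\ge R_P(D)+\kappa_\lambda r.$$

*If its rate is at most $R_P(D)+\epsilon$, then $r\le\epsilon/\kappa_\lambda$ and $D_E^*(Z)\ge c^2\sigma_V^2e^{-2\epsilon/\kappa_\lambda}$. In particular, $J_E^+(D)=0$.*

*(iii) Separation. We have $R_{E|U}(D_E)=r_E$ and $\Delta R_E(D,D_E)\ge\kappa_\lambda r_E>0$.*

The two constraints say exactly that the two fractions in $(\star)$ are nonnegative. At $t=\sigma_V^2$ the second constraint is automatic, and $r=(t-y)/(2t)+k_V$, so stability can be read from $(\star)$ as well. The full proof is in Appendix A.3.

The identity also accounts for the threshold $D/(2\sigma_V^2)$. It is the value of $\lambda$ at which the coefficient $\kappa(\sigma_V^2)$ reaches zero.

**Corollary 5** (All optimal encoders)**.** *A jointly feasible encoder attains $R_{P,E}(D,D_E)$ if and only if, almost surely,*

$$P_{H|Z}=\mathcal N(\hat U,D-\lambda t)\otimes\mathcal N(\hat V,t).$$

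This is the equality case of $(\star)$ (Appendix A.4).

## 5 SEPARATION UNDER PREDICTIVE KL

Now take the predictive distortion to be

$$D_P^{\mathrm{KL}}(Z)=\inf_{\hat u,\hat v}\ \mathbb E\,\mathrm D_{\mathrm{KL}}\big(K_{U,V}\,\|\,K_{\hat u(Z),\hat v(Z)}\big),$$

and label the resulting quantities of Section 3 with KL. Put

$$C=\operatorname{Var}n(V)=\sigma_0^4\big(e^{2c^2\sigma_V^2}-e^{c^2\sigma_V^2}\big),\qquad \delta_M=\frac{C}{4M^2}.$$

### 5.1 Reduction to zero weight

**Lemma 6** (Loss comparison)**.** *Every encoder satisfies*

$$\frac{x}{2\tau^2}\le D_P^{\mathrm{KL}}(Z)\le\frac{x}{2\tau^2}+\delta_M.$$

The upper bound is one application of Jensen's inequality (Appendix B.1). Up to scaling and an error of at most $\delta_M$, the KL problem is therefore the case $\lambda=0$ of Section 4.

### 5.2 Global excess rate

**Theorem 7** (Natural-KL excess rate; sharpens Theorem 17 of (1))**.** *Suppose $\delta_M<D<\sigma_U^2/(2\tau^2)$, and put*

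$$L=\tfrac12\log\frac{\sigma_U^2}{2\tau^2D},\qquad G_M=\tfrac12\log\frac{D}{D-\delta_M}.$$

*Then $L\le R_P^{\mathrm{KL}}(D)\le L+G_M$. Every encoder with $D_P^{\mathrm{KL}}(Z)\le D$ and rate at most $R_P^{\mathrm{KL}}(D)+\epsilon$ satisfies*

$$r\le G_M+\epsilon,\qquad D_E^*(Z)\ge c^2\sigma_V^2e^{-2(G_M+\epsilon)}.$$

*The excess rate satisfies*

$$\boxed{[r_E-G_M]_+\le\Delta R_E^{\mathrm{KL}}(D,D_E)\le r_E,}$$

*and it is positive whenever*

$$M>\frac{\sqrt C}{2\sqrt{D\,(1-D_E/(c^2\sigma_V^2))}}.$$

*As $M\to\infty$ with the other parameters fixed, $\Delta R_E^{\mathrm{KL}}\to r_E$ and $J_{E,\mathrm{KL}}^+(D)\le G_M\to0$.*

The proof is in Appendix B.2. The upper bound in (1) is $r_E+G_M$. The extra term disappears because we append a test channel for $V$ to an arbitrary predictive encoder, so no estimate of the predictive optimum is needed. The threshold on $M$ in (1) is written as a maximum of two expressions, and the one above is always the larger.

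## 6 RELATED WORK AND DISCUSSION

Gaussian test channels and reverse water-filling are textbook material (3; 5). Lemma 1 is the exact form of the variational bound of Barber and Agakov (2) for a Gaussian decoder. Certifying an optimum with a backward channel and nonnegative multipliers is the idea behind classical rate–distortion duality (3; 6), and $(\star)$ is an explicit certificate of that kind. Xu, Huang, and You (10) likewise split a rate gap into residual dependence, distribution mismatch, and unused distortion budget. The variance bound on a Jensen gap in Lemma 6 is also standard; see (7).

The closest general result is that of Liu, Shao, Zhang, and Poor (8). They express the Gaussian rate under two quadratic constraints as a log-determinant program and solve the diagonalizable case by weighted reverse water-filling. For $\lambda>0$, their Theorem 2 covers $R_{P,E}$ with observation $(U,\sqrt\lambda V)$ and state $cV$. That route requires deriving and solving the program, and stability would need a further argument. Chen et al. (4) analyze componentwise constraints through Hadamard's inequality and optimality conditions. Weiss (9) shows that reconstruction-optimal compression can discard Fisher information needed for localization.

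The only earlier proof we know of the complete statements is in (1). Its steps compare with ours as follows.

| Conclusion | Argument in (1) | Argument here |
|---|---|---|
| Joint converse | Subadditivity, two Gaussian converses, and minimization by a derivative test (its Appendix I.1) | Signs of the terms in $(\star)$ |
| Predictive optimum | Reverse water-filling (its Appendix D.3) | The case $t=\sigma_V^2$ |
| Stability | A conditional Gaussian converse, a nonlinear lower bound, and its first two derivatives (its Appendices D.4–D.5) | The same case, with $\kappa_\lambda\le1$ |
| KL loss comparison | A pointwise Taylor remainder estimate (its Appendix I.5) | Jensen's inequality |

We keep the achieving channels of (1). For KL loss we also keep its constant-variance decoder and its strategy of comparing with a code for $U$ alone. The main saving is in Theorem 4, whose proof involves no differentiation and quotes no rate–distortion formula.

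**Limitations.** As in (1), the sources are independent Gaussians, rate means mutual information, and KL decoders belong to the family $K_{u,v}$. We do not treat that manuscript's abstract collapse and separation criteria, its decision model, or its experiments. None is needed for the theorems above.

## 7 CONCLUSION

One identity gives the exact Gaussian excess rate, its optimizers, and the stability of the predictive optimum. Prediction alone is its endpoint $t=\sigma_V^2$, and the natural-KL problem reduces to its endpoint $\lambda=0$.

## A GAUSSIAN SEPARATION PROOFS

An encoder of infinite rate satisfies every lower bound on rate, so we consider only encoders of finite rate.

### A.1 Proof of Lemma 1

*Proof.* Let $p$ be the density of $X$, and let $q(\cdot\mid W)$ be that of $\mathcal N(g(W),s)$. Since $I(X;W)<\infty$, a conditional density $p(\cdot\mid W)$ exists almost surely, and

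$$\log\frac{p(X\mid W)}{p(X)}=\tfrac12\log\frac{\sigma^2}{s}+\frac{X^2}{2\sigma^2}-\frac{(X-g(W))^2}{2s}+\log\frac{p(X\mid W)}{q(X\mid W)}.$$

Take expectations. □

### A.2 Proof of Proposition 3

*Proof.* The chain rule gives $I(H;Z)=I(U;Z)+r$. Since $U$ and $V$ are independent, it also gives $r=I(V;Z,U)$. Apply Lemma 1 with $(X,W,g,s)$ equal to $(U,Z,\hat U,a)$ and then to $(V,(Z,U),\hat V,t)$:

$$I(U;Z)=\tfrac12\log\frac{\sigma_U^2}{a}+\frac{a-x}{2a}+k_U,\tag{A.1}$$

$$r=\tfrac12\log\frac{\sigma_V^2}{t}+\frac{t-y}{2t}+k_V.\tag{A.2}$$

Add these and substitute $a-x=(D-x-\lambda y)-\lambda(t-y)$. □

Equation (A.2) does not involve the predictive loss. Choosing $t=\sigma_V^2e^{-2r}$ in it gives $(y-t)/(2t)=k_V\ge0$. Thus every encoder satisfies

$$y\ge\sigma_V^2e^{-2r}.\tag{A.3}$$

### A.3 Proof of Theorem 4

*Proof.* (i) Let $0<t\le\sigma_V^2$. Under the constraints $x+\lambda y\le D$ and $y\le t$, the last four terms of $(\star)$ are nonnegative. Passing $U$ and $V$ through independent test channels at levels $a$ and $t$ gives $x=a$, $y=t$, and $k_U=k_V=0$. This encoder meets the constraints and makes all four terms zero. The least rate is therefore $\rho(t)$.

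For $t=D_E/c^2$, this least rate is $R_{P,E}(D,D_E)$. For $t=\sigma_V^2$, the constraint $y\le t$ always holds, so it is $R_P(D)$.

(ii) Take $t=\sigma_V^2$, so that the logarithm in (A.2) vanishes. If $x+\lambda y\le D$, then $(\star)$ and $\kappa_\lambda\le1$ give

$$I(H;Z)-R_P(D)\ \ge\ \kappa_\lambda\frac{t-y}{2t}+k_V\ \ge\ \kappa_\lambda\Big(\frac{t-y}{2t}+k_V\Big)=\kappa_\lambda r.$$

A rate of at most $R_P(D)+\epsilon$ thus forces $r\le\epsilon/\kappa_\lambda$. Hence $J_E^+(D)=0$, and (A.3) gives the bound on $D_E^*(Z)=c^2y$.

(iii) Take $t=D_E/c^2$. The jointly optimal encoder constructed in (i) has $r=r_E$ by (A.2). Applying (ii) to it gives $\Delta R_E\ge\kappa_\lambda r_E$. The same encoder shows $R_{E|U}(D_E)\le r_E$. Conversely, if $\mathbb E[V\mid Z,U]$ has mean squared error at most $t$, then Lemma 1 with $W=(Z,U)$ and $s=t$ gives $r\ge r_E$. □

### A.4 Proof of Corollary 5

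*Proof.* The stated form of $P_{H|Z}$ is equivalent to $k_U=k_V=0$. By $(\star)$, optimality forces this condition. Conversely, that posterior has $x=a$ and $y=t$, so all four terms vanish. □

## B NATURAL-KL PROOFS

### B.1 Proof of Lemma 6

*Proof.* Write $Q=M+n(V)$ and $\hat q=M+n(\hat v)$. Then

$$\mathrm D_{\mathrm{KL}}(K_{U,V}\,\|\,K_{\hat u,\hat v})=\frac{(U-\hat u)^2}{2\tau^2}+\frac12\Big(\frac Q{\hat q}-1-\log\frac Q{\hat q}\Big).$$

The second term is nonnegative, which proves the lower bound.

For the upper bound, choose $\hat u=\hat U$ and the constant $\hat q=\mathbb EQ$. This choice is allowed because $n$ maps onto $(0,\infty)$. The second term then has mean $\frac12(\log\mathbb EQ-\mathbb E\log Q)$. The function $q\mapsto\log q+q^2/(2M^2)$ is convex on $[M,\infty)$, where its second derivative $M^{-2}-q^{-2}$ is nonnegative. Jensen's inequality gives

$$\log\mathbb EQ-\mathbb E\log Q\le\frac{\operatorname{Var}Q}{2M^2}=2\delta_M.\qquad\square$$

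### B.2 Proof of Theorem 7

*Proof.* By Lemma 6, an encoder with $D_P^{\mathrm{KL}}(Z)\le D$ has $x\le2\tau^2D<\sigma_U^2$. Theorem 4(ii), with $\lambda=0$ and budget $2\tau^2D$, gives

$$I(H;Z)\ge L+r.\tag{B.1}$$

By Lemma 6 again, the test channel for $U$ at level $2\tau^2(D-\delta_M)$ meets the KL constraint. Its rate is $L+G_M$. Therefore

$$L\le R_P^{\mathrm{KL}}(D)\le L+G_M.\tag{B.2}$$

For a feasible encoder within $\epsilon$ of the predictive optimum, (B.1) and (B.2) give $r\le G_M+\epsilon$. Hence $J_{E,\mathrm{KL}}^+(D)\le G_M$, and (A.3) gives the bound on $D_E^*(Z)$.

A jointly feasible encoder has $r\ge r_E$ by (A.3). Thus (B.1) and (B.2) give $\Delta R_E^{\mathrm{KL}}\ge r_E-G_M$. The excess rate is also nonnegative by definition.

For the upper bound, take any $Z$ meeting the KL constraint. Generate $W$ from $V$ through the test channel at level $D_E/c^2$, using fresh randomness. The pair $(Z,W)$ meets both constraints, and

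$$I(H;Z,W)-I(H;Z)=I(H;W\mid Z)\le I(H,Z;W)=I(V;W)=r_E.$$

Taking the infimum over $Z$ gives $\Delta R_E^{\mathrm{KL}}\le r_E$.

Finally, $G_M<r_E$ is equivalent to $\delta_M<D\,(1-D_E/(c^2\sigma_V^2))$, which is the stated condition on $M$. As $M\to\infty$, both $\delta_M$ and $G_M$ tend to zero, and the limits follow. □
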